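# Active Structure Learning of Causal DAGs with Additive Overhead over the Minimax Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive single-node interventions an efficient policy needs to recover a causal DAG $D$ from its essential graph. Squires et al. (2020) came within a logarithmic factor of the verification number $m(D)$ on a restricted class of graphs, and Choo et al. (2022) did so on all graphs. These guarantees can exceed, by a logarithmic factor, the worst-case cost $\mathrm{OPT}$ of the best deterministic policy for the given essential graph. We replace this multiplicative loss by an additive one. For every fixed $\varepsilon\in(0,1]$, we give a deterministic polynomial-time policy that uses at most $\mathrm{OPT}+(2+2\varepsilon)\,m(D)$ interventions on every essential graph. The policy is always within a factor $2+\varepsilon$ of minimax optimal, and within $1+o(1)$ whenever $\mathrm{OPT}/m(D)\to\infty$. The proof describes the interventions that leave the universal lower bound unchanged, and reduces their choice to a search problem on a tree.

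## 1 Introduction

Without further assumptions, observational data identify a causal DAG only up to its Markov equivalence class (MEC). The remaining edges have to be oriented by experiments, and one wants to perform few of them. We work in the setting of Squires et al. (2020): the system is causally sufficient, the essential graph is known, and interventions are noiseless, adaptive and have one target each.

Let $m(D)$ be the least number of interventions that orient $D$. Squires et al. proved a lower bound on $m(D)$ that is universal, in the sense that it depends only on the MEC. They also gave a policy using at most
$$3\lceil\log_2\mathcal C_{\max}\rceil\, m(D)+2m(D)$$
interventions, provided the chain components are *intersection-incomparable*. Here $\mathcal C_{\max}$ is the largest number of maximal cliques in a chain component. Choo et al. (2022) obtained $O(\log n)\,m(D)$ for all graphs on $n$ vertices.

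The logarithm is needed on a path but not on a star. It is therefore natural to ask for an efficient policy that pays only the search cost that the given essential graph forces. This cost is the minimax optimum $\mathrm{OPT}$.

**Idle answers.** Porwal et al. (2022) strengthened the universal lower bound to $d/2$, where $d$ is the number of vertices minus the number of maximal cliques in the chain components. Only $O(d)$ interventions in a run can decrease $d$ or divide it among several components. We call the answers to all other interventions *idle*. We show that idle answers can be avoided unless the component is built around a $k$-tree, in which case they prune a tree of cliques (Theorem 1).

**Intervention policy.** Our main result (Theorem 3) is a two-phase polynomial-time policy that uses at most
$$\mathrm{OPT}+(1+\varepsilon)d\;\le\;\mathrm{OPT}+(2+2\varepsilon)\,m(D)$$
interventions, with no condition on the graph. Thus the logarithmic term in the bound of Squires et al. is replaced by the exact minimax cost, with coefficient one. On their class of graphs, this turns the product of $m(D)$ and a logarithm into a sum (Corollary 1).

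## 2 Preliminaries

We identify a vertex set with the subgraph it induces. The set $N(X)$ consists of the vertices outside $X$ with a neighbor in $X$. The set $N^*(S)$ consists of the vertices outside $S$ adjacent to all of $S$. The empty set counts as a clique. We write $\mathcal C(H)$ for the set of maximal cliques of $H$ and $\omega(H)$ for its clique number. A graph is *nontrivial* if it has an edge.

Let $H$ be connected and chordal. A *flower* of $H$ at a clique $S$ is a component of $N^*(S)$. A flower of a flower of $H$ is again a flower of $H$. A connected set $X$ is *convex* in $H$ if $N(Z)$ is a clique for every component $Z$ of $H-X$. For $k\ge1$, a *$k$-tree* is built from a $(k+1)$-clique by repeatedly adding a vertex whose neighborhood is a $k$-clique.

**DAGs and interventions.** An *orientation* of $H$ always means a DAG with skeleton $H$ and no v-structures, so that every parent set is a clique. The *answer* to an intervention on $v$ is the parent set $\mathrm{pa}(v)$. We write $\mathrm{CC}(\mathcal E)$ for the chain components of an essential graph $\mathcal E$.

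**Lemma 1** (Hauser and Bühlmann, 2012, 2014). *After single-node interventions, the interventional MEC consists of the DAGs in the MEC that agree with the answers. Its essential graph can be computed in polynomial time. The chain components are chordal induced subgraphs, and the vertices of a component all have the same parents outside it. The members of the class are obtained by orienting the components independently.*

The chain components of $H$ after one answer are called its *pieces*.

**Intervention policies.** A policy chooses each target from the essential graph and the earlier answers. All policies here are deterministic. Let $\iota_D(\pi)$ be the number of interventions that $\pi$ uses on $D$, and let
$$\mathrm{OPT}(\mathcal E)=\min_\pi\ \max_{D:\,\mathcal E(D)=\mathcal E}\iota_D(\pi),$$
with no limit on the computation done by $\pi$. By Lemma 1, $\mathrm{OPT}$ is additive over chain components, since both the policy and an adversary can play in each component separately. Knowing an answer in advance cannot increase the cost. Hence, for nontrivial $H$,
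$$\mathrm{OPT}(H)=1+\min_v\max_P\sum_X\mathrm{OPT}(X),\qquad \sum_X\mathrm{OPT}(X)\le \mathrm{OPT}(H)\ \text{ for all }v,P, \tag{1}$$
where $X$ ranges over the pieces of the answer $P$ at $v$.

**Universal lower bound.** Put $d(H)=|V(H)|-|\mathcal C(H)|$ and $d(\mathcal E)=\sum_{G\in\mathrm{CC}(\mathcal E)}d(G)$.

**Lemma 2** (Porwal et al., 2022). *Every DAG $D$ with essential graph $\mathcal E$ satisfies $d(\mathcal E)/2\le m(D)\le d(\mathcal E)$.*

## 3 Answers that leave the universal lower bound unchanged

In this section $H$ is a nontrivial connected chordal graph. All proofs are in the Appendix. We start with the effect of one intervention.

**Proposition 1.** *The possible answers at $v$ are the cliques $P\subseteq N(v)$. Let $Z$ be the component of $H-P$ containing $v$. The pieces are $H-Z$ (if nonempty), $\{v\}$, and subsets of $Z\setminus\{v\}$. Each of these subsets is a flower of $H$ at its nonempty set of outside parents. The pieces satisfy $\sum_Xd(X)\le d(H)$, and only $H-Z$ can have $d(X)=d(H)$.*

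**Definition 1.** An answer is *idle* if $H-Z$ is nonempty and $d(H-Z)=d(H)$. Otherwise it is *productive*.

We always have $d(H)\ge\omega(H)-1$, so $H-Z$ is the only nontrivial piece of an idle answer. Idle answers can be avoided unless this inequality is tight.

**Definition 2.** A connected chordal graph is *unimodal* if $d=\omega-1$.

**Lemma 3.** *Pieces, flowers and convex subsets of a unimodal graph are unimodal. If $H$ is not unimodal, one can find in polynomial time a vertex with no idle answer.*

In a unimodal graph, idle answers can at least be made to remove many large cliques. Let $c_j(H)$ count the maximal cliques with more than $j$ vertices.

**Lemma 4.** *Let $H$ be unimodal with $j<\omega(H)\le4j/3$, where $j$ is an integer. One can find in polynomial time a vertex at which every idle answer satisfies $c_j(H-Z)\le\frac34c_j(H)$.*

Competing with $\mathrm{OPT}$ requires an exact description of the pieces.

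**Definition 3.** The *core* of a unimodal graph is the union of its maximum cliques. If $Q$ is a convex $k$-tree in a connected chordal graph $F$, the *hull* of $Q$ in $F$ is the union of $Q$ with the components $B$ of $F-Q$ that have $|N(B)|<k$.

**Lemma 5.** *Let $H$ be unimodal with $d(H)=k$. Its core $Q$ is a convex $k$-tree, and $H$ is the hull of $Q$ in $H$.*

Let $T=T(H)$ have as nodes the $k$-cliques and $(k+1)$-cliques of $Q$, joined by containment. Let $T_v$ be the set of nodes containing the vertex $v$, and $T_S$ the set of nodes containing the clique $S$. Induction along the construction of $Q$ shows that $T$ is a tree and that these sets are subtrees. For a subtree $U$, write $V(U)$ for the union of its nodes. Call $U$ *full* if one of its nodes is a $(k+1)$-clique.

**Definition 4.** A *position* of $H$ is a pair $(S,U)$, where $S\subseteq Q$ is a clique with $|S|<k$ and $U$ is a full subtree of $T_S$. Its graph is
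$$H(S,U)=(V(U)\setminus S)\ \cup\ \bigcup_B\big(B\cap N^*(S)\big),$$
where $B$ ranges over the components of $H-Q$ with $S\subsetneq N(B)\subseteq V(U)$. In particular, $H(\emptyset,T)=H$.

**Definition 5.** Fix a nontrivial unimodal graph $G$. A nontrivial unimodal induced subgraph $H$ is *basic* if there is a flower $F$ of $G$ such that:

- $H$ is the hull of its core in $F$; and
- either $H=F$, or for some clique $P$, $H$ arises from $F$ by deleting one or all of the components of $F-P$ with neighborhood $P$.

The graph $G$ itself is basic. The number of basic graphs is polynomial in $|V(G)|$ and $2^{\omega(G)}$.

**Theorem 1.** *Let $H$ be basic with $d(H)=k$, let $(S,U)$ be a position, and let $J=H(S,U)$.*

*(a) $J$ is unimodal, $d(J)=k-|S|$, and the core of $J$ is $V(U)\setminus S$.*

*(b) Every full subtree $U'\subseteq U$ satisfies $\mathrm{OPT}(H(S,U'))\le\mathrm{OPT}(J)$. For some $u\in V(U)\setminus S$, the inequality is strict whenever $U'\cap T_u=\emptyset$.*

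*(c) An idle answer in $J$ at a core vertex $v$ leaves the piece $H(S,U')$, where $U'$ is a full component of $U-T_v$.*

*(d) After a productive answer in $J$ at a core vertex, call a nontrivial piece* main *if it meets the core of $J$ and its outside parents in $J$ form a nonempty subset $S''$ of that core. There is at most one main piece. It equals $H(S',U\cap T_{S'})$ with $S'=S\cup S''$. All other nontrivial pieces are basic.*

## 4 A two-phase intervention policy with additive overhead

Fix $\varepsilon\in(0,1]$ and an essential graph on $n\ge2$ vertices. Put
$$\Lambda=\lceil12\varepsilon^{-1}\log_{4/3}n\rceil,\qquad \beta=2\Lambda(\lfloor\log_2n\rfloor+1),\qquad \ell=\lceil4\varepsilon^{-1}(1+\log_2\beta)\rceil .$$
Let $j_0=\Lambda$ and $j_{i+1}=\lfloor4j_i/3\rfloor$. The first phase makes every chain component unimodal with $d<\Lambda$. The second phase orients these components almost optimally.

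**Algorithm 1.**

1. While some current chain component $H$ is not unimodal or has $d(H)\ge\Lambda$:
   - if $H$ is not unimodal, intervene on the vertex of Lemma 3;
   - otherwise choose $i$ with $j_i\le d(H)<j_{i+1}$, and intervene on the vertex of Lemma 4 for $j=j_i$.
2. For each remaining nontrivial component $G$, carry out the search task $(G,\emptyset,T(G))$ and all tasks that it generates.

**Tasks.** A *search task* is a triple $(H,S,U)$ with $H$ basic and $(S,U)$ a position. A *reset task* is a triple $(H,S,R)^*$, where $R$ is a subtree of $T(H)$ and $(S,U)$ is a position for $U=R\cap T_S$. In both cases the goal is to learn $D[J]$ for $J=H(S,U)$. Within a task, the answer at $v$ is read as $\mathrm{pa}_D(v)\cap J$, and pieces are taken in $J$. We omit $H$ when it is clear.

After an idle answer, a search task continues as the search task $(S,U')$ of Theorem 1(c). After a productive answer in either kind of task, each nontrivial piece $X$ other than the main one starts the search task $(X,\emptyset,T(X))$. The main piece, with $U'=U\cap T_{S'}$, continues as follows.

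- A reset task continues as $(S',R)^*$.
- A search task continues as the search task $(S',U')$, unless
$$\lfloor|S'|/\ell\rfloor>\lfloor|S|/\ell\rfloor\quad\text{and}\quad k-|S'|\ge\ell. \tag{2}$$
- If (2) holds in a search task, a *reset begins*. Delete from $T$ the edges of $T_{S'}$ that leave $U'$, and let $R$ be the component containing $U'$. Then $R\cap T_{S'}=U'$, and the task continues as $(S',R)^*$.

Every task has a *value*, which will be a lower bound on $\mathrm{OPT}(J)$.

**Reset tasks.** A reset returns the task to a subtree with a short description, which keeps the computation polynomial. Let $b(R)$ be the number of edges of $T$ leaving $R$. If $b(R)\le2$, the task becomes the search task $(S,R\cap T_S)$.

Otherwise choose $c\in R$, by a rule depending only on $R$, so that each component of $R-c$ is incident to at most half of these edges.

- If $c\notin T_S$, replace $R$ by the component of $R-c$ containing $R\cap T_S$.
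- If $c\in T_S$, intervene on a vertex of $c\setminus S$. After an idle answer, replace $R$ by the component of $R-c$ containing the subtree $U'$ of Theorem 1(c).

The last step may discard information: the new task's graph contains the remaining piece and has the same $d$. The value of a reset task is the largest total value of its successor tasks over the outcomes of one step, or $1$ if that is larger.

**Search tasks.** Root each tree $T(H)$ once and for all. For $x\in U$, let $U_x$ be the part of $U$ at or below $x$. Set $\mathrm{val}(S,W)=0$ when $W$ is empty or not full.

**Algorithm 2** (value and target of the search task $(S,U)$).

1. Let $f$ be the largest total value of the successor tasks, over all core vertices of $J$ and all productive answers at them.
2. Let $y$ be the top node of $U$, and let $t=\max_{x\in U\setminus\{y\}}\mathrm{val}(S,U_x)$, with $t=0$ if $U=\{y\}$. A node $x\ne y$ is *critical* if it attains this maximum and no node below it does. A vertex outside $S$ is *admissible* if it lies in every critical node.
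3. If $t\ge1$ and an admissible vertex exists, choose an admissible $v$ for which the top node $z$ of $U\cap T_v$ is highest. Put $U^+=U\setminus U_z$. If $\mathrm{val}(S,U^+)<t$, return the value $\max\{f,t\}$ and the target $v$.
4. In all other cases, return the value $\max\{f,t+1\}$ and any target in $y\setminus S$.

These definitions are well founded. Order the tasks first by $d(J)$, then with search tasks before reset tasks, and then by the size of $U$ or $R$.

**Theorem 2.** *Let $G$ be nontrivial and unimodal, with at most $n$ vertices and $d(G)<\Lambda$. The value $L$ of $(G,\emptyset,T(G))$ satisfies $L\le\mathrm{OPT}(G)$. Carrying out this task takes at most $L+d(G)-1+\varepsilon d(G)/2$ interventions. For fixed $\varepsilon$, the value and the targets are computable in time polynomial in $n$.*

Combining the two phases gives the main result.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1]$, Algorithm 1 is a deterministic polynomial-time policy $\pi$ such that, for every DAG $D$ with essential graph $\mathcal E$,*
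$$\iota_D(\pi)\ \le\ \mathrm{OPT}(\mathcal E)+(1+\varepsilon)\,d(\mathcal E)\ \le\ \mathrm{OPT}(\mathcal E)+(2+2\varepsilon)\,m(D).$$

To compare this with earlier guarantees, we bound $\mathrm{OPT}$. Label each edge of a clique tree by the intersection of its ends. Intersection-incomparability implies that edges with a common end have labels that are incomparable under inclusion.

**Proposition 2.** *Every connected chordal graph $G$ satisfies*
$$d(G)\le\mathrm{OPT}(G)\le2d(G)\big(\lfloor\log_2|\mathcal C(G)|\rfloor+1\big).$$
*If $G$ is intersection-incomparable, then $\mathrm{OPT}(G)\le\log_2|\mathcal C(G)|+4d(G)$.*

Theorem 3, Proposition 2 and Lemma 2 now give the following.

**Corollary 1.** *On every essential graph,*
$$\iota_D(\pi)\le(2+\varepsilon)\,\mathrm{OPT}(\mathcal E)\qquad\text{and}\qquad\iota_D(\pi)\le(4\log_2\mathcal C_{\max}+8)\,m(D).$$
*If the chain components are intersection-incomparable, then*
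$$\iota_D(\pi)\le12\,m(D)+\sum_{G\in\mathrm{CC}(\mathcal E)}\log_2|\mathcal C(G)|.$$

## 5 Related Work

Guarantees for adaptive policies use two benchmarks. The first is $m(D)$. After Squires et al. (2020), Porwal et al. (2022) determined it within a factor of two from the essential graph. Choo et al. (2022) identified it as the vertex cover number of the covered edges and gave an $O(\log n)$-competitive policy based on clique separators. Choo and Shiragur (2023) used clique trees to limit the number of adaptive rounds. The general upper bound in Proposition 2 is the separator argument of these last two papers.

The second benchmark is the minimax cost. He and Geng (2008) and Hauser and Bühlmann (2014) choose a single target optimally for a one-step objective, and Shanmugam et al. (2015) prove worst-case lower bounds from the clique number. On trees, the problem is to locate the root by vertex queries, which is solved exactly by bottom-up vertex ranking (Schäffer, 1989; Onak and Parys, 2006). For general chordal graphs, the best published polynomial-time guarantee against $\mathrm{OPT}$ that we know is the factor $O(\log n)$ implied by Choo et al. (2022).

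Several of our tools adapt earlier ideas. The open vertices in the proofs are the non-sink vertices counted by Porwal et al. Flowers are a variant of those that Wienöbst et al. (2021) use to count Markov equivalent DAGs. Algorithm 2 extends bottom-up ranking to queries that remove a subtree and may create new problems. Keeping the boundary of a subtree small comes from search trees on trees (Bose et al., 2020; Berendsohn and Kozma, 2022).

## 6 Discussion

Requiring polynomial running time increases the worst-case number of single-node interventions by at most a constant multiple of the universal lower bound. The rest of the guarantee is a cost that every deterministic policy incurs on some DAG in the MEC.

The comparison is with deterministic policies in the worst case over the MEC. We do not claim that the coefficient of $d(\mathcal E)$ is optimal. The degree of the running time grows with $1/\varepsilon$, and we have not evaluated the policy experimentally.

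# Appendix

## A Facts about chordal graphs

Let $H$ be connected and chordal. We use three standard results.

- Any ordering of any clique begins a topological order of some orientation, which can be found by maximum cardinality search. We say that the orientation *starts with* the clique.
- An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$. Reversing it gives a Markov equivalent DAG (Chickering, 1995).
- For any family of maximal cliques, there is a *central* maximal clique $C$ such that each component of $H-C$ meets at most half of the family. One takes a weighted central node of a clique tree.

**(A1)** *The descendants of $v$, including $v$, form the component of $H-\mathrm{pa}(v)$ containing $v$.*

Directed paths from $v$ avoid $\mathrm{pa}(v)$. An induced path from $v$ that avoids $\mathrm{pa}(v)$ is directed, since there are no v-structures. In particular, every orientation has a unique source.

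**(A2)** *Let $Z$ be connected, with $N(Z)$ a clique. For $S\subseteq N(Z)$, the set $Z\cap N^*(S)$ is connected and contains a vertex adjacent to all of $N(Z)$.*

Orient $Z\cup N(Z)$ starting with $N(Z)$. Since parent sets are cliques, the neighbors in $Z$ of any $s\in N(Z)$ are closed under taking ancestors in $Z$. By (A1), the source of $Z$ is an ancestor of every vertex of $Z$, and both claims follow. The same argument shows that whenever $Z$ is connected and all edges between $N(Z)$ and $Z$ point into $Z$, the source of $Z$ has parent set $N(Z)$.

**(A3)** *If $X$ is convex, the edges not contained in $X$ can be directed so that none enters $X$ and every orientation of $X$ completes them to an orientation of $H$. Consequently $\mathrm{OPT}(X)\le\mathrm{OPT}(H)$, strictly so if an optimal policy for $H$ starts outside $X$.*

For each component $Z$ of $H-X$, orient $Z\cup N(Z)$ starting with $N(Z)$, and keep the edges touching $Z$. With these edges fixed, a policy for $H$ can be simulated on $X$. Its interventions outside $X$ have known answers and can be skipped.

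**(A4)** *Let $X\subseteq Y$, with $Y$ convex in $H$. Each component of $H-X$ either is a component of $H-Y$, or contains exactly one component $Z$ of $Y-X$ and has neighborhood $N(Z)\cap X$.*

The neighborhood of a component of $H-Y$ is a clique. It therefore meets at most one such $Z$, and if it does, its vertices in $X$ are neighbors of $Z$.

Call $v$ *open* in an orientation if $\mathrm{pa}(v)\cup\{v\}$ is not a maximal clique.

**(A5)** *Every orientation has exactly $d(H)$ open vertices. Each is the tail of a covered edge. Their in-degrees take exactly the values $0,\dots,\omega(H)-2$. Hence $d(H)\ge\omega(H)-1$, with equality if and only if these in-degrees are distinct.*

A maximal clique equals $\mathrm{pa}(v)\cup\{v\}$ precisely for its last vertex $v$, which gives the count. If $u$ is open, let $w$ be the first vertex of $N^*(\mathrm{pa}(u)\cup\{u\})$ in topological order. It is a child of $u$ and of every parent of $u$. Any further parent of $w$ would be an earlier vertex of that set, so $u\to w$ is covered.

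For $0\le j\le\omega(H)-2$, let $w$ be the first vertex of in-degree greater than $j$, and let $u$ be its last parent. Then $\mathrm{pa}(w)\subseteq\mathrm{pa}(u)\cup\{u\}$ and $|\mathrm{pa}(u)|\le j$. So equality holds in both, and $u$ is open with in-degree $j$. No open vertex has in-degree above $\omega(H)-2$.

**(A6)** *Suppose that all vertices of a connected set $X$ have the same parents $S$ outside $X$. A vertex that is open in $X$ is open in $H$, where its in-degree is larger by $|S|$.*

This holds because $X\subseteq N^*(S)$.

## B Proof of Proposition 1

Every answer is a clique in $N(v)$. Conversely, such a clique $P$ is the answer in an orientation starting with $P$ and then $v$.

By (A1), in every orientation consistent with the answer, all edges between $H-Z$ and $Z$ point into $Z$. If $H-Z$ is nonempty, it is connected, because it contains the clique $P$ and all its other parts attach to $P$. It can be reoriented freely without changing the answer. So it is a piece, as is $\{v\}$.

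Let $X\subseteq Z\setminus\{v\}$ be a piece with outside parents $S$. The set $S$ is nonempty because $X$ consists of descendants of $v$. Let $F$ be the flower at $S$ containing $X$, and suppose $F\ne X$.

Fix a consistent orientation. Let $w$ be the first vertex of $F\setminus X$ with a neighbor $x\in X$. Since $w\notin S$, we have $x\to w$, and so $S\subseteq\mathrm{pa}(w)$. A parent of $w$ outside $S\cup X$ would be adjacent to $x$ and to all of $S$, contradicting the choice of $w$. Thus $\mathrm{pa}(w)=S\cup K$ for a nonempty clique $K\subseteq X$.

Reorient $X$ to start with $K$, and let $x'$ be the last vertex of $K$. Then $x'\to w$ is covered, and neither end is $v$. Reversing it preserves the answer, so $w\in X$, a contradiction.

The inequality for $d$ follows from (A5) and (A6). Finally, the source of $H$ is open and lies outside $Z\setminus\{v\}$. Hence every piece inside $Z$ has $d<d(H)$. ∎

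## C Proofs of Lemmas 3, 4 and 5

Call a clique $S$ a *bottleneck* if two different components of $H-S$ each meet a clique of $H$ of size at least $|S|+2$.

**Lemma 6.** *A unimodal graph has no bottleneck.*

*Proof.* Let $B_1,B_2$ be two such components, and orient $H$ starting with $S$. By (A5), each $B_i\cup S$ has an open vertex of in-degree $|S|$. This vertex lies in $B_i$, so it has the same parents in $H$. Thus two open vertices of $H$ have equal in-degree, contradicting (A5). ∎

**Proof of Lemma 3.** The first claim follows from (A5) and (A6). For a piece, use any consistent orientation. For a flower at $S$, use one starting with $S$. For a convex set, use (A3).

Now let $H$ not be unimodal, and orient it starting with a maximum clique $K$. Only $\omega(H)-1$ open vertices lie in $K$, so some open vertex $u$ lies outside. By (A1), $u$ and $K\setminus\mathrm{pa}(u)$ lie in different components of $H-\mathrm{pa}(u)$.

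Let $B_1$ be the component containing $K\setminus\mathrm{pa}(u)$. Put $S=N(B_1)\subseteq\mathrm{pa}(u)$, and let $B_2$ be the component of $H-S$ containing $u$. Then $S\ne\emptyset$ and $N(B_1)=N(B_2)=S$. Each $B_i\cup S$ contains a clique of size at least $|S|+2$.

Take any $v\in S$ and any answer $P$. The clique $P$ misses some $B_i$, so $B_i\subseteq Z$. Orient the convex set $H-B_i$ starting with $P$ and then $v$, and extend by (A3). As in Lemma 6, $B_i$ contains an open vertex. By (A5) and (A6), $H-Z$ is empty or has $d(H-Z)<d(H)$. ∎

**Proof of Lemma 4.** Call a maximal clique *large* if it has more than $j$ vertices, and let $C$ be central for the large cliques. For a large $K\ne C$, let $B_K$ be the component of $H-C$ containing $K\setminus C$, and put $S_K=N(B_K)\subseteq C$. Some large clique misses $B_K$, so Lemma 6 gives $|S_K|\ge j$. If $C$ is large, put $S_C=C$.

Since $|S_K|\ge j\ge\frac34|C|$, some $v\in C$ lies in $S_K$ for at least three quarters of the large cliques. An answer $P$ at $v$ meets at most one component of $H-C$, and this component meets at most half of the large cliques. Every other large $K$ with $v\in S_K$ meets $Z$. Hence at least a quarter of the large cliques meet $Z$.

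It remains to check that, for an idle answer, maximal cliques of $H-Z$ are maximal in $H$. The only possible exception is $P=N(Z)$. Suppose $P$ is maximal in $H-Z$, and orient $H$ starting with $P$ and then $v$. The last vertex of $P$ is open in $H$ but not in $H-Z$, so the answer is not idle. ∎

**Proof of Lemma 5.** Orient $H$ starting with a maximum clique $K$. All $k$ open vertices lie in $K$. Let $w\notin K$ have in-degree $k$, and let $u$ be its last parent. If $u\notin K$, then $\mathrm{pa}(u)\cup\{u\}$ is maximal. It therefore strictly contains $\mathrm{pa}(w)$, and $u$ also has in-degree $k$.

By induction along the order, $K$ together with the vertices of in-degree $k$ is closed under taking parents and is a $k$-tree. This set is $Q$, since the last vertex of any maximum clique has in-degree $k$.

No edge enters $Q$. By the last sentence of (A2), the source $x$ of a component $B$ of $H-Q$ has $\mathrm{pa}(x)=N(B)$. This is a clique, and it has fewer than $k$ vertices because $x\notin Q$. ∎

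## D Proof of Theorem 1

Let $Q$ be the core of $H$. Put $h=k-|S|$ and $Q_J=V(U)\setminus S$.

**Lemma 7.** *If $H$ is the hull of $Q$ in $F$, then $J$ is the hull of the $h$-tree $Q_J$ in a flower of $F$ at $S$.*

*Proof.* Start from a $(k+1)$-clique of $U$, and grow it one node at a time, first to $U$ and then to $T$. Each new $(k+1)$-clique brings one new vertex, attached to a $k$-clique. Hence $V(U)$ is a $k$-tree whose $(k+1)$-cliques are those in $U$. Moreover, each component of $Q-V(U)$ has a $k$-clique as its neighborhood in $Q$.

By (A4), $V(U)$ is convex in $F$. Also by (A4), the components of $F-V(U)$ with fewer than $k$ neighbors are exactly the components $B$ of $H-Q$ with $N(B)\subseteq V(U)$.

All nodes of $U$ contain $S$, so $Q_J$ is an $h$-tree. Let $F'$ be the flower of $F$ at $S$ containing it. By (A2), the components of $F'-Q_J$ are the sets $B\cap N^*(S)$, where $B$ is a component of $F-V(U)$ with $N(B)\supsetneq S$. The neighborhood of this set in $F'$ is $N(B)\setminus S$. It has fewer than $h$ vertices exactly when $|N(B)|<k$. ∎

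**Part (a).** Apply Lemma 7 with $F=H$. Hulls are convex, so $J$ is unimodal by Lemma 3. Adding $S$ to a clique of $J$ gives a clique of $H$. Hence the maximum cliques of $J$ are the sets $C\setminus S$ for the $(k+1)$-cliques $C\in U$, which proves (a).

**Part (b).** The graph $H(S,U')$ is contained in $J$ and is convex in the flower of $H$ containing $J$. It is therefore convex in $J$, and (A3) gives the inequality.

Let $w$ be the first target of an optimal policy for $J$. If $w\in Q_J$, put $u=w$. Otherwise $w$ lies in a component $B$ of $H-Q$, and we take $u\in N(B)\setminus S$. If $U'\cap T_u=\emptyset$, then $u\notin V(U')$, so $w\notin H(S,U')$. By (A3), the inequality is strict.

**Part (c).** Consider an answer $P$ at $v\in Q_J$, and let $Z$ be the component of $J-P$ containing $v$. We have $|P|\le h$, so every node of $U$ other than $S\cup P$ has a vertex outside $S\cup P$. Adjacent nodes are nested. Therefore $Q_J-P$ is connected unless $S\cup P$ is a node of $U$ of degree at least two.

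In that exceptional case, the components of $Q_J-P$ correspond to the branches of $U$ at $S\cup P$. They are not joined through $J-Q_J$, whose components have clique neighborhoods. The branch containing $v$ starts at the node $S\cup P\cup\{v\}$. Deleting this branch leaves a full component $U'$ of $U-T_v$, and $J-Z=H(S,U')$. By (a), the answer is idle.

In every other case $Q_J\setminus P\subseteq Z$. Then $J-Z$ has no $(h+1)$-clique, so by Lemma 3 the answer is productive. This proves (c).

**Part (d).** By Lemma 7, $J$ is the hull of $Q_J$ in some flower $F$ of $G$. Thus the neighborhood of each component of $F-J$ is a clique of at least $h$ vertices of $Q_J$. We go through the nontrivial pieces given by Proposition 1.

*Main pieces.* Such a piece $X$ is a flower of $J$ at $S''\subseteq Q_J$. It has an edge, so $|S''|<h$. Put $U'=U\cap T_{S'}$. Every clique of $V(U)$ lies in a $(k+1)$-clique of $U$. Hence $U'$ is full, and every clique of $V(U)$ containing $S'$ lies in $V(U')$.

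In particular, $Q_J\cap N^*(S'')$ is the connected set $V(U')\setminus S'$. By (A2), the rest of $X$ consists of the sets $B\cap N^*(S')$ for the components $B$ of $H-Q$ with $S'\subsetneq N(B)\subseteq V(U')$. So $X=H(S',U')$.

By (a), (A5) and (A6), $X$ contains an open vertex of in-degree $h-1$ in any consistent orientation of $J$. There is only one such vertex, so the main piece is unique.

*Other flowers.* Let $X$ be a piece that is a flower of $J$ at its parent set $S''\neq\emptyset$. Suppose some vertex of $F\setminus X$ is adjacent to all of $S''$ and has a neighbor in $X$. That vertex is outside $J$, so all its neighbors in $J$ lie in $Q_J$. This makes $X$ main. A piece of this kind that is not main is therefore a flower of $F$, and hence of $G$. It is basic by Lemmas 3 and 5.

*The piece $Y=J-Z$.* We know that $Y\cap Q_J\subseteq P$ and $\omega(Y)\le h$. By (A4), one component of $F-Y$ contains $Z$ and has neighborhood $P$. Any other is a component of $F-J$ whose neighborhood lies in $P$. That neighborhood must equal $P$, and then $|P|=h$.

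If $|P|=h$, no component of $F-P$ with neighborhood $P$ lies in $Y$, since (A2) would give an $(h+1)$-clique in $Y$. So in either case $Y$ satisfies the second condition of Definition 5.

For the first condition, let $B$ be a component of $Y-P$. By (A2), $|N(B)|\le h-1$. A maximum clique of $J$ misses $B$ and has at least $|N(B)|+2$ vertices. By Lemma 6, cliques meeting $B$ have at most $|N(B)|+1$ vertices.

Thus either $\omega(Y)=|P|$, or $\omega(Y)=|P|+1$ and some $B$ has $N(B)=P$. In both cases, using (A2) in the second, $P$ lies in a maximum clique of $Y$. Also $|P|\ge\omega(Y)-1=d(Y)$. So every component of $F-Y$ is attached to a clique of at least $d(Y)$ core vertices of $Y$. By Lemma 5, $Y$ is the hull of its core in $F$. ∎

## E Proof of Proposition 2

We may assume that $G$ is nontrivial.

**Lower bound.** Consider the answer $P=\emptyset$ at any $v$, and a consistent orientation. Every open $u\ne v$ is the tail of a covered edge that avoids $v$. This edge lies within a piece, and $u$ is open in that piece. The pieces therefore have total $d$ at least $d(G)-1$. Induction using (1) gives $\mathrm{OPT}(G)\ge d(G)$.

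**General upper bound.** In each round, intervene on all vertices of a central maximal clique of each nontrivial component $X$. A round costs at most $\sum_X(d(X)+1)\le2d(G)$. Distinct maximal cliques of an induced subgraph extend to distinct maximal cliques of the whole graph. So each new nontrivial component has at most half as many maximal cliques as the one it came from, and $\lfloor\log_2|\mathcal C(G)|\rfloor+1$ rounds suffice.

**Intersection-incomparable graphs.** We use Proposition 1 of Squires et al. (2020), in the following form. Let $C_1,C_2,C_3$ be consecutive in a clique tree, with incomparable labels. If all edges between $C_1\cap C_2$ and $C_2\setminus C_1$ point into $C_2\setminus C_1$, then all edges between $C_2\cap C_3$ and $C_3\setminus C_2$ point into $C_3\setminus C_2$.

Call a maximal clique *initial* if no edge enters it. One exists: follow covered edges from the source until a vertex is not open. Root a clique tree at an initial clique $K$. Let $S_C$ be the label of the edge from $C$ toward $K$, with $S_K=\emptyset$. Applying the cited result outward from $K$ gives
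$$S_C\subseteq\mathrm{pa}(v)\subseteq C\qquad\text{for }v\in C\setminus S_C. \tag{3}$$
The *residuals* $C\setminus S_C$ partition $V(G)$, and $\sum_C(|C\setminus S_C|-1)=d(G)$. So $d(G)$ interventions suffice once an initial clique is known. Also, at most $2d(G)$ vertices lie in residuals of size at least two.

To find an initial clique, maintain a subtree $W$ that contains one, say $K$. In each round, take a central node $C$ of $W$. Examine its vertices one at a time, intervening on those not yet targeted. Stop at the first $v$ for which one of the following holds.

- *$v$ has a parent outside $C$.* By (3), $K$ lies in the branch at $C$ containing that parent. Restrict $W$ to this branch.
- *$\mathrm{pa}(v)=C\setminus\{v\}$ is the label of an edge $CC'$.* If $K\ne C$, then $S_C\subseteq\mathrm{pa}(v)$, so incomparability forces this edge to lead toward $K$. If $K=C$, then (3) shows that $C'$ is initial too. So if $C'\in W$, restrict $W$ to its branch. Otherwise $C$ is initial.

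If no vertex stops the round, $C$ is initial. There are at most $\log_2|\mathcal C(G)|+1$ rounds. For any fixed initial root, (3) shows that a vertex forming a singleton residual always stops the round. The total is therefore at most $\log_2|\mathcal C(G)|+1+3d(G)\le\log_2|\mathcal C(G)|+4d(G)$. ∎

## F Proof of Theorem 2

### F.1 Values are lower bounds

**Lemma 8.** *The value of a task with graph $J$ lies between $1$ and $\mathrm{OPT}(J)$. In particular, it is at most $\beta$.*

*Proof.* The lower bound is immediate, and $\mathrm{OPT}(J)\le\beta$ by Proposition 2. We prove the upper bound by induction on tasks.

By (1), the successors of a productive answer have total value at most $\mathrm{OPT}(J)$. Every other successor of a reset task has graph $H(S,W)$ with $W\subseteq U$. Theorem 1(b) therefore settles reset tasks.

For a search task, the same facts give $f\le\mathrm{OPT}(J)$ and $t\le\mathrm{OPT}(J)$. It remains to show that Algorithm 2 returns in step 3 when $\mathrm{OPT}(J)=t$. In that case $t\ge1$.

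Let $u$ be the vertex of Theorem 1(b). By induction, every subtree of $U$ that avoids $T_u$ has value less than $t$. So $T_u$ meets $U_x$ for every critical $x$. There are two cases.

- If $u$ lies in every critical node, it is admissible. The chosen $z$ is then at or above the top of $U\cap T_u$.
- Otherwise the connected set $U\cap T_u$ lies strictly below some critical node $x$. Subtrees at different critical nodes are disjoint, so $x$ is the only critical node. Every vertex of the nonempty set $x\setminus S$ is admissible, and $z$ is at or above $x$.

In both cases $U^+$ avoids $T_u$. Hence $\mathrm{val}(S,U^+)<t$, as required. ∎

### F.2 The number of interventions

Once its successor tasks are complete, a task is complete too, because the answer directs all edges between pieces. The process therefore terminates and learns $D[G]$.

**Lemma 9.** *An idle answer in a search task lowers its value by at least one.*

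*Proof.* By Theorem 1(c), the next subtree is a component of $U-T_v$. If Algorithm 2 returned in step 3, this component is $U^+$ or a subtree $U_x$ containing no critical node. Either has value less than $t$. If it returned in step 4, then $y\in T_v$. The component is then some $U_x$ with $x\neq y$, of value at most $t$. ∎

**Lemma 10.** *Reset tasks receive at most $\varepsilon d(G)/2$ idle answers in a run.*

*Proof.* We first count the resets. Give a task with $h=d(J)$ the weight $2(h-\ell)+(|S|\bmod\ell)$ if $h\ge\ell$, and weight $0$ otherwise. The initial weight is at most $2d(G)$, and only productive answers change weights. New basic tasks whose $d$ values sum to at most $a$ have total weight at most $2\max\{0,a-\ell\}$. So the total weight does not increase if there is no main piece with $d\ge\ell$.

Suppose there is such a piece. Put $a=|S'|-|S|$ and $\delta=(|S'|\bmod\ell)-(|S|\bmod\ell)$. The other pieces have total $d$ at most $a$. The total weight therefore falls by at least $2\min\{a,\ell\}-\delta$.

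If $\lfloor|S'|/\ell\rfloor=\lfloor|S|/\ell\rfloor$, then $\delta=a<\ell$ and the fall is nonnegative. Otherwise $\delta\le\min\{a-\ell,\ell\}$ and the fall is at least $\ell$. By (2), at most $2d(G)/\ell$ resets begin.

Next we bound the length of a reset. Call a search task *fresh* if at most two edges of $T_S$ leave $U$. New basic tasks are fresh, and so are the search tasks at which resets end.

Follow a fresh task through idle answers and main pieces until a reset begins. Its value never increases along the way, so Lemmas 8 and 9 allow at most $\beta$ idle answers. Each adds at most one leaving edge, since $U\cap T_v$ is connected. Passing to a main piece adds none. Thus the reset begins with $b(R)\le\beta+2$.

Replacing $R$ by a component $R'$ of $R-c$ gives $b(R')\le b(R)/2+1$. So $b(R)-2$ at least halves with each idle answer, and a reset receives at most $1+\log_2\beta$ of them. The choice of $\ell$ completes the proof. ∎

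Now consider the number of interventions made so far plus the total value of the pending tasks. It starts at $L$ and ends at the total cost. A step without an intervention does not increase it, and an intervention increases it by at most one.

By Lemma 9, there is no increase at an idle answer in a search task. There is also none at a productive answer with $d(J)=1$, which removes a task of positive value and creates no successor.

A productive answer with $d(J)\ge2$ lowers the sum of $d(J)-1$ over pending tasks, by Proposition 1. No step raises this sum. There are thus at most $d(G)-1$ such answers. With Lemma 10, the total cost is at most $L+d(G)-1+\varepsilon d(G)/2$.

### F.3 Running time

Since $\omega(G)\le\Lambda=O(\log n)$, the graph $G$ has polynomially many cliques. Hence there are polynomially many answers, basic graphs and fresh tasks. The basic graphs that can arise are among those given by the second condition of Definition 5, so they can be listed. We tabulate the values of the fresh tasks in increasing order of $d(J)$.

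A reset task leads only to fresh tasks and to reset tasks $(S',R')^*$. Here $R'$ arises from $R$ by repeatedly deleting the chosen node and taking a component. There are at most $|T|$ such sets $R'$. So the value of a reset task can be computed in polynomial time from the table entries with no larger $d$.

To evaluate a search task, we use a memoized recursion that returns $\min\{\mathrm{val}(S,U),s\}$ for a cap $s\le\beta$. The cap $\beta$ gives the exact value. The recursion makes three kinds of calls.

- *Descents.* It evaluates the subtrees $U_x$, $x\neq y$, with cap $s$. If one returns $s$, it returns $s$. Otherwise it knows $t<s$ and the critical nodes exactly.
- *Prunings.* If step 3 requires it, it evaluates $U^+$ with cap $t$.
- *Links.* To compute $f$, it evaluates with cap $\beta$ the main pieces $(S',U\cap T_{S'})$ that fail (2).

All other successors are fresh tasks or reset tasks of smaller $d$, which we have already handled. It remains to count the search tasks reachable from a given one by these calls.

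A pruning lowers the cap, so at most $\beta$ prunings occur without an intervening link. Since (2) fails at each link, $\lfloor|S|/\ell\rfloor$ stays constant until $|S|>k-\ell$. A call sequence therefore has at most $2\ell$ links, and all but at most one of them add fewer than $\ell$ vertices to $S$.

The descents can be moved to the start of the sequence, by the following observation.

**Lemma 11.** *For fixed $S$ and $x\in U^+$, the subtree $(U^+)_x$ equals $U_x$ or $(U_x)^+$.*

*Proof.* If $x$ is not an ancestor of $z$, then $(U^+)_x=U_x$. Otherwise $x$ is a strict ancestor of $z$, and hence of every critical node. Then $U_x$ has the same $t$, critical nodes and admissible vertices as $U$. For each admissible $v$, the top of $U\cap T_v$ is at or below $z$, so it is unchanged in $U_x$. Hence $(U_x)^+=U_x\setminus U_z=(U^+)_x$. ∎

Take a call sequence ending in a task with top node $x$, and replace every subtree $W$ in it by $W_x$. These subtrees contain the final one, so they are full, and the final task is unchanged. Each descent becomes the identity. Each link remains a link with the same $S'$. By Lemma 11, each pruning becomes the identity or a pruning.

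The final task is thus determined by $x$, by the sequence of cliques $S$, and by the numbers of prunings before, between and after the links. All these cliques are subsets of $x$, which has at most $\Lambda$ vertices. The number of possibilities is at most
$$|T|\cdot2^{\Lambda}\cdot\big(2(\Lambda+1)^{\ell}(\beta+1)\big)^{2\ell+1}.$$
For fixed $\varepsilon$ we have $\beta=O(\log^2n)$ and $\ell=O(\log\log n)$. The last factor is $2^{O((\log\log n)^3)}=n^{o(1)}$, so the count is polynomial.

This argument applies to any starting search task. It therefore fills the table and also computes each target during a run. ∎

## G Proof of Theorem 3

Write $d=d(\mathcal E)$, and let $\mathcal G$ be the set of nontrivial components left by the first phase.

**Idle answers in the first phase.** The components that occur during a run form a forest, in which the children of a component are its pieces. Say that $H$ has *scale* $i$ if $j_i\le d(H)<j_{i+1}$. If such an $H$ is unimodal, then $j_i<\omega(H)\le4j_i/3$, so Lemma 4 applies.

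By Proposition 1 and $j_{i+1}<2j_i$, the components of scale $i$ form downward paths in the forest. No such path lies below another, so there are at most $d/j_i$ of them.

Along one path, $c_{j_i}$ starts at no more than $n$. It never increases, because it is monotone under taking induced subgraphs. Idle answers occur only at unimodal components. Each multiplies $c_{j_i}$ by at most $3/4$ and leaves it positive. A path therefore contains at most $\log_{4/3}n$ idle answers.

Since $\Lambda\ge12$, we have $j_{i+1}\ge\frac54j_i$. The total number of idle answers is at most
$$\sum_i\frac d{j_i}\log_{4/3}n\ \le\ \frac{5d\log_{4/3}n}{\Lambda}\ \le\ \frac{\varepsilon d}2 .$$

**Productive answers in the first phase.** Every component treated in this phase has $d(H)\ge2$. So each productive answer lowers the sum of $d(H)-1$ over the nontrivial components, and idle answers leave it unchanged. The number of productive answers is at most $d-\sum_{G\in\mathcal G}(d(G)-1)$.

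**Both phases.** By (1) and Proposition 1, we have $\sum_{G\in\mathcal G}\mathrm{OPT}(G)\le\mathrm{OPT}(\mathcal E)$ and $\sum_{G\in\mathcal G}d(G)\le d$. By Theorem 2, the second phase uses at most
$$\mathrm{OPT}(\mathcal E)+\sum_{G\in\mathcal G}(d(G)-1)+\frac{\varepsilon d}2$$
interventions. Adding the three bounds gives $\iota_D(\pi)\le\mathrm{OPT}(\mathcal E)+(1+\varepsilon)d$, and Lemma 2 gives $d\le2m(D)$. The running time is polynomial by Lemmas 1, 3 and 4 and Theorem 2. ∎
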